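\documentclass[11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,pifont}
\usepackage[round]{natbib}
\usepackage[ruled,noend]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{property}[theorem]{Property}
\numberwithin{table}{section}

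\title{Deterministic Enumeration of the Supported Nondominated Vectors of Integer Flows in Networks of Bounded Genus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\small
K\"onen and Stiglmayr asked whether the supported nondominated vectors of the multi-objective minimum cost integer flow problem (MMCIF) can be enumerated in output-polynomial time. This paper gives a deterministic algorithm that does so for planar networks and, more generally, for networks of bounded orientable genus. The number of objectives is fixed, while costs, capacities and balances are arbitrary binary numbers.

Three further results hold on the same networks. For two objectives, the vectors can be produced in lexicographic order so that the first $k$ take time polynomial in $k$ and the input size, although finding the successor of a given vector is $\mathbf{NP}$-hard. For two objectives and polynomially bounded capacities, they can be listed, not necessarily in order, with polynomial delay. For a fixed number of objectives and polynomially bounded costs, the $\varepsilon$-constraint scalarization is solvable in polynomial time. The main tools are a determinant formula in which every flow has a positive weight and a labeling algorithm in which labels cancel. The question for arbitrary networks is not settled here.
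\end{abstract}

\section{Introduction}\label{sec:intro}

Let $D=(V,A)$ be a connected directed graph with $n$ nodes and $m$ arcs, possibly with parallel arcs but without loops. We are given integer bounds $0\le l_a\le u_a$, integer balances $b_v$ and a cost matrix $C\in\Z^{d\times m}$ with rows $c^1,\dots,c^d$. The \emph{multi-objective minimum cost integer flow problem} is
\begin{equation}\tag{MMCIF}
\begin{aligned}
\min\quad & c(f)=Cf\\
\text{s.t.}\quad & \sum_{a:\,\tail(a)=v}f_a-\sum_{a:\,\head(a)=v}f_a=b_v && v\in V,\\
& l_a\le f_a\le u_a,\quad f_a\in\Z && a\in A.
\end{aligned}
\end{equation}
We write BMCIF if $d=2$ and MCIF if $d=1$. Feasible solutions are called \emph{flows}. They form a set $\X$, which we assume to be nonempty, and $\Y=\{Cf: f\in\X\}$ is the outcome set. The binary encoding length of the instance is denoted by $L$.

We distinguish three kinds of outcome vectors.
\begin{enumerate}
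\item A vector $y\in\Y$ is \emph{nondominated} if no other vector of $\Y$ is componentwise at most $y$.
\item It is \emph{supported nondominated} if it is the image of an optimal solution of the weighted sum problem $P_\lambda\colon\min\{\lambda^\top Cf: f\in\X\}$ for a strictly positive $\lambda$. These vectors form the set $\Y_{SN}$, and their preimages are the \emph{supported efficient flows}.
\item It is \emph{extreme supported} if it is a vertex of the \emph{upper image} $\conv(\Y)+\R^d_{\geqq}$. Every such vertex belongs to $\Y_{SN}$.
\end{enumerate}

For fixed $d$, the extreme supported vectors can be enumerated in output-polynomial time \citep{BM15}, and so can the supported efficient flows \citep{KSa}. Neither result gives $\Y_{SN}$ in output-polynomial time. The first misses the vectors that are not vertices, and the second may visit exponentially many flows for one vector.

\citet{KSb} leave the complexity of $\Y_{SN}$ as their main open question. For $d=2$ they show that it is equivalent to listing the distinct cost values of an MCIF, and they compute the second smallest of these values in polynomial time. They also prove that it is $\mathbf{NP}$-hard to find the successor of a given vector of $\Y_{SN}$. From this they conclude that $\Y_{SN}$ cannot be enumerated in lexicographic order in output-polynomial time unless $\mathbf P=\mathbf{NP}$.

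The question is tied to the \emph{exact matching problem} of \citet{PY82}. Take a bipartite graph with red and blue edges, and give red edges the cost $(1,-1)$ and blue edges the cost $(0,0)$. Then $\Y_{SN}$ has at most $n$ elements and tells us which numbers of red edges occur in perfect matchings. A deterministic output-polynomial algorithm for all networks would therefore solve bipartite exact matching in polynomial time. A randomized algorithm for that problem is due to \citet{MVV87}. A deterministic one has been announced in a preprint by \citet{Du26}, which we do not use.

On planar graphs and graphs of bounded genus, exact matching is solved by Pfaffians \citep{Kas67,BP87,GL99,Tes00}. These methods are pseudo-polynomial in the costs and do not address large capacities. For binary costs, \citet{EHTW25} find the $k$-th smallest distinct weight of a perfect matching in any graph in time $n^{\mathcal O(k)}$, which is not output-polynomial.

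This paper answers the question of K\"onen and Stiglmayr for networks of bounded genus. Let $D$ be embedded in an orientable surface of genus $g$, so that $g=0$ is the planar case. All of the following algorithms are deterministic.
\begin{enumerate}
\item For fixed $d$ and arbitrary binary data, $\Y_{SN}$ can be determined in time $4^g\poly(L,|\Y_{SN}|)$ (Theorem~\ref{thm:main}).
\item For $d=2$ and arbitrary binary data, $\Y_{SN}$ can be listed in lexicographic order, the first $k$ vectors in time $4^g\poly(L,k)$ (Theorem~\ref{thm:lex}).
\item For $d=2$ and capacities at most $U$, the set $\Y_{SN}$ can be listed with delay $4^g\poly(L,U)$ (Theorem~\ref{thm:delay}).
\item For fixed $d$ and costs of absolute value at most $\Delta$, the $\varepsilon$-constraint scalarization can be solved in time $4^g\poly(L,\Delta)$ (Theorem~\ref{thm:eps}).
\end{enumerate}

The instances in the hardness proof of \citet[Theorem~3.16]{KSb} are planar, so the second result applies to them. Their theorem on successors stands, but it does not imply that ordered enumeration is hard. The given vector may be preceded by exponentially many others, and an enumeration is allowed to spend time on those.

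The proofs have two main parts. First, we place a Cauchy matrix at every node, with parameters that follow the cyclic order of the arcs. This gives determinants in which flows of equal cost cannot hide each other. The formula is a relative of those of \citet{KW52} and \citet{Kas67}, and of the positive flow formulas of \citet{Tal08}. The passage from the plane to $4^g$ determinants follows an idea known from perfect matchings \citep{GL99,Tes00,CR07}. Second, we evaluate the determinants by a division-free recursion \citep{Ber84,MV97}, run as a label setting algorithm. We show that at most $k^2$ labels per state survive cancellation before the $k$-th value is found.

Section~\ref{sec:output} fixes the notions of enumeration complexity and places the results among the known ones. Section~\ref{sec:det} proves the determinant formula. Section~\ref{sec:algo} derives the algorithms, and Section~\ref{sec:concl} lists what remains open.

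\section{Output-sensitive Complexity}\label{sec:output}

We use the standard notions of \citet{JYP88}; see \citet{BEMM17} for their role in multi-objective optimization. An \emph{enumeration algorithm} is a deterministic algorithm that outputs every element of the required set exactly once and then stops.

\begin{definition}
Consider an enumeration algorithm with input length $L$ and $K$ outputs. It runs
\begin{itemize}
\item in \emph{output-polynomial time} if it stops after $\poly(L,K)$ steps,
\item in \emph{incremental polynomial time} if, in addition, the first $k$ outputs take $\poly(L,k)$ steps for every $k\le K$,
\item with \emph{polynomial delay} if it takes $\poly(L)$ steps before the first output, between consecutive outputs and after the last output.
\end{itemize}
\end{definition}

Table~\ref{tab:known} shows which sets of vectors can be enumerated in output-polynomial time. The negative entries hold already for bi-objective shortest paths in outerplanar graphs. In the last row the output can still be exponentially large, since capacities are encoded in binary.

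\begin{table}[htb]\footnotesize\centering
\caption{Deterministic output-polynomial algorithms for MMCIF with a fixed number of objectives. A cross means that none exists unless $\mathbf P=\mathbf{NP}$.}\label{tab:known}
\medskip
\begin{tabular}{lccc}
\toprule
networks & extreme supported & supported & all nondominated\\
\midrule
arbitrary & \cmark$^1$ & \textbf{?} & \xmark$^2$\\
bounded genus & \cmark$^1$ & \cmark\ Theorem~\ref{thm:main} & \xmark$^2$\\
bounded genus, polynomial costs & \cmark$^1$ & \cmark\ Theorem~\ref{thm:main} & \cmark\ Corollary~\ref{cor:all}\\
\bottomrule
\multicolumn{4}{l}{\scriptsize $^1$\,\citet{BM15}\qquad $^2$\,\citet{BEMM17}}
\end{tabular}
\end{table}

\section{A Determinant Formula for Integer Flows}\label{sec:det}

In this section there is a single objective $c$. We reduce its $k$ smallest values to a network with unit capacities and then express the values of that network by determinants.

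\subsection{Preliminaries}

Every arc has two \emph{ends}. An \emph{embedding} of a graph is a cyclic order of the ends at each node. For an end $h$, let $\bar h$ be the other end of its arc, and let $\varphi(h)$ be the successor of $\bar h$ in the cyclic order. The cycles of the permutation $\varphi$ are the \emph{faces}. The \emph{genus} $g$ of a connected embedded graph is given by Euler's formula $n-m+\#\text{faces}=2-2g$. For a disconnected graph we add the genera of the components that contain an arc.

We assume that $D$ comes with an embedding of genus $g$. For fixed $g$, such an embedding can be found in linear time if it exists \citep{Moh99}. A plane network with $s$ additional arcs has genus at most $s$, however often these arcs cross the others.

We identify arc sets with vectors over $\F_2$. Let $\mathcal Z$ be the space of arc sets that have even degree at every node. The \emph{boundary} of a face is the sum of the arcs of its ends. Let $\mathcal F$ be the span of all boundaries.

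\begin{property}[see \citealt{MT01}]\label{prop:genus}
We have $\mathcal F\subseteq\mathcal Z$ and $\dim(\mathcal Z/\mathcal F)=2g$. The genus does not increase if an arc is deleted, or replaced by parallel and antiparallel arcs drawn side by side.
\end{property}

The \emph{residual graph} $D_f$ of a flow $f$ has a forward copy of $a$ with capacity $u_a-f_a$ and cost $c_a$, and a backward copy with capacity $f_a-l_a$ and cost $-c_a$. Copies of capacity zero are omitted. Given node potentials $\pi$, the \emph{reduced cost} of an arc $e$ is $c_e+\pi_{\tail(e)}-\pi_{\head(e)}$.

\begin{property}[see \citealt{AMO93}]\label{prop:flows}\leavevmode
\begin{itemize}
\item[(i)] A flow $f$ is optimal if and only if some potentials make all reduced costs in $D_f$ nonnegative. An optimal flow and such integer potentials can be found in polynomial time. The optimal flows are then exactly the flows that agree with $f$ on all arcs of nonzero reduced cost.
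\item[(ii)] The difference of two fractional flows is a positive combination of at most $m$ signed incidence vectors of cycles whose nonzero entries agree with it in sign. For integer flows the coefficients can be chosen integer.
\end{itemize}
\end{property}

\begin{definition}
A \emph{unit network} is an embedded loopless directed graph $N=(V,E)$ with weights $w\in\Z^E_{\geqq}$. A set $S\subseteq E$ is \emph{balanced} if every node has the same indegree and outdegree in $S$. We put
\[
\W(N)\coloneqq\{w(S): S\subseteq E\text{ balanced}\}.
\]
\end{definition}

Let $f$ be an optimal flow and let $k\ge1$. The unit network $N_{f,k}$ arises from $D_f$ by replacing each arc of capacity $r$ by $\min\{r,k\}$ parallel arcs. Their weight is the nonnegative reduced cost from Property~\ref{prop:flows}. This network has at most $2mk$ arcs and genus at most $g$.

\begin{lemma}\label{lem:unit}
Every number in $c(f)+\W(N_{f,k})$ is the cost of a flow. Conversely, this set contains the $j$-th smallest distinct cost value for every $j\le k$ for which that value exists.
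\end{lemma}

\begin{proof}
Sending one unit along each arc of a balanced set $S$ turns $f$ into a flow. Its cost is $c(f)+w(S)$, because the potentials cancel.

Now let $f'$ have the $j$-th smallest cost. Write $f'-f$ as a sum of cycles as in Property~\ref{prop:flows}, listing each with its multiplicity. These are directed cycles of $D_f$, so their costs are nonnegative, and adding any of them together to $f$ gives a flow. Discard the cycles of cost zero, and let $s$ cycles remain. Adding them one by one gives $s+1$ strictly increasing costs ending in $c(f')$. Hence $s<j\le k$, and the cycles can be routed through distinct arcs of $N_{f,k}$.
\end{proof}

\subsection{Cauchy Matrices at the Nodes}

Let $N=(V,E)$ be a unit network with $M$ arcs and genus at most $g$. Number the arc ends by $1,\dots,2M$ so that the ends at each node receive consecutive numbers in their cyclic order. Let $x_e$ be the number of the tail end of $e$, and $z_e$ that of its head end. Define the integer matrix $B\in\Z^{E\times E}$ by
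\[
B_{ee'}\coloneqq
\begin{cases}
\dfrac{(2M)!}{z_e-x_{e'}}&\text{if }\head(e)=\tail(e'),\\[1ex]
0&\text{otherwise.}
\end{cases}
\]
We write $B[S]$ for the principal submatrix on $S$, with $\det B[\varnothing]=1$. Two arcs $e\ne e'$ \emph{interlace} if exactly one of $x_{e'},z_{e'}$ lies between $x_e$ and $z_e$. This relation is symmetric. Put
\[
q(S)\coloneqq\#\{e\in S: z_e<x_e\}+\#\{\text{interlacing unordered pairs in }S\}\pmod 2.
\]

\begin{lemma}\label{lem:cauchy}
If $S$ is not balanced, then $\det B[S]=0$. If $S$ is balanced, then $\det B[S]$ is nonzero and has sign $(-1)^{q(S)}$.
\end{lemma}

\begin{proof}
Group the rows of $B[S]$ by their heads and the columns by their tails. This gives a block diagonal matrix with one block per node. Its determinant vanishes unless all blocks are square, that is, unless $S$ is balanced. In that case every block is a positive multiple of a Cauchy matrix with distinct parameters, and hence nonsingular.

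It remains to find the sign. Order the nodes by the numbers of their ends. For $\xi\ge0$, add $i\xi$ to the numbers of all ends at the $i$-th node. This preserves the order of the ends. With the shifted numbers, let $G_\xi$ be the full Cauchy matrix $\bigl(1/(z_e-x_{e'})\bigr)_{e,e'\in S}$. Then $(2M)!\,G_\xi\to B[S]$ as $\xi\to\infty$. Cauchy's determinant formula reads
\[
\det G_\xi=\prod_{e\in S}\frac1{z_e-x_e}\ \prod_{\{e,e'\}\subseteq S}\frac{z_{e'}-z_e}{z_{e'}-x_e}\cdot\frac{x_{e'}-x_e}{x_{e'}-z_e}.
\]
The quotient $(s-z_e)/(s-x_e)$ is negative exactly if $s$ lies between $x_e$ and $z_e$. So the factor of a pair is negative exactly if the pair interlaces. Thus $\det G_\xi$ has sign $(-1)^{q(S)}$ for all $\xi$, and so has its nonzero limit.
\end{proof}

So far the genus has played no role. It enters through the rank of the quadratic function $q$ on $\mathcal Z$. For $\sigma\in\{\pm1\}^E$ write $\sigma^S=\prod_{e\in S}\sigma_e$.

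\begin{lemma}\label{lem:signs}
In time $4^g\poly(M)$ one can compute a set $\Sigma\subseteq\{\pm1\}^E$ with $|\Sigma|\le4^g$ for which there are real numbers $\alpha_\sigma$ with
\[
(-1)^{q(S)}=\sum_{\sigma\in\Sigma}\alpha_\sigma\,\sigma^S\qquad\text{for all }S\in\mathcal Z.
\]
\end{lemma}

\begin{proof}
Let $\beta$ be the symmetric bilinear form over $\F_2$ with $\beta(e,e')=1$ exactly if $e$ and $e'$ interlace. Then
\begin{equation}\label{eq:polar}
q(S+S')=q(S)+q(S')+\beta(S,S').
\end{equation}
We first show that $\beta(F,S)=0$ for all $F\in\mathcal F$ and $S\in\mathcal Z$.

Fix $S\in\mathcal Z$ and identify ends with their numbers. Let $\psi(h)\in\F_2$ count the ends of arcs of $S$ that are smaller than $h$. Let $h$ be an end of an arc $e$. Then $\beta(e,S)$ is the parity of the number of ends of $S$ strictly between $h$ and $\bar h$. Either both or none of $h,\bar h$ belong to $S$. Whichever of the two is smaller, we therefore have
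\[
\beta(e,S)=\psi(h)+\psi(\bar h+1).
\]
Either $\varphi(h)=\bar h+1$, or $\bar h$ is the last and $\varphi(h)$ the first end at their node. In the second case $\psi(\bar h+1)-\psi(\varphi(h))$ is the degree of that node in $S$, which is even. In both cases $\beta(e,S)=\psi(h)+\psi(\varphi(h))$. Summing over the ends $h$ of a face gives zero, as claimed.

By \eqref{eq:polar}, we now have $q(S+F)=q(S)+q(F)$ for $S\in\mathcal Z$ and $F\in\mathcal F$. In particular $q$ is linear on $\mathcal F$. Choose a linear form $\ell_0$ on $\F_2^E$ that agrees with $q$ on $\mathcal F$. Then $(-1)^{q+\ell_0}$ is a well-defined function on $\mathcal Z/\mathcal F$. It is therefore a real linear combination of the characters $(-1)^{\ell}$ of this group, of which there are at most $4^g$. Extend each $\ell$ from $\mathcal Z$ to $\F_2^E$, and put the vector with entries $\sigma_e=(-1)^{\ell_0(e)+\ell(e)}$ into $\Sigma$. All of this is linear algebra over $\F_2$.
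\end{proof}

For $\sigma\in\Sigma$ define the integer polynomial
\begin{equation}\label{eq:phi}
\Phi_\sigma(t)\coloneqq\det\bigl(I+\operatorname{diag}(\sigma_et^{w_e})\,B\bigr)=\sum_{S\subseteq E}\sigma^S\det B[S]\;t^{w(S)}.
\end{equation}
Every minor of $B$ has $\mathcal O(M^2\log M)$ bits, and so has every coefficient of $\Phi_\sigma$.

\begin{theorem}\label{thm:det}
For every unit network $N$ of genus at most $g$,
\[
\sum_{\sigma\in\Sigma}\alpha_\sigma\Phi_\sigma(t)=\sum_{S\text{ balanced}}\bigl|\det B[S]\bigr|\;t^{w(S)},
\]
and every term on the right has a positive coefficient. Consequently, $v\in\W(N)$ if and only if $t^v$ has a nonzero coefficient in at least one $\Phi_\sigma$.
\end{theorem}

\begin{proof}
Balanced sets lie in $\mathcal Z$, so the identity and the positivity follow from \eqref{eq:phi} and Lemmas~\ref{lem:cauchy} and~\ref{lem:signs}. If $v\in\W(N)$, then $t^v$ occurs on the right and hence in some $\Phi_\sigma$. If $v\notin\W(N)$, it occurs in none of them by Lemma~\ref{lem:cauchy}.
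\end{proof}

For a planar network, one determinant thus has exactly the exponents $\W(N)$. Note that $B$ and $\Sigma$ do not depend on the weights, and that the numbers $\alpha_\sigma$ never have to be computed.

\section{Determining the Supported Nondominated Vectors}\label{sec:algo}

The polynomials $\Phi_\sigma$ may have exponential degree and exponentially many terms. We first extract their lowest terms in order, and then apply this to the faces of the upper image. The last two subsections treat small capacities and small costs.

\subsection{A Labeling Algorithm with Cancellation}

Let $E=\{1,\dots,M\}$ and $[j]=\{1,\dots,j\}$. Fix $\sigma\in\Sigma$ and put $H=\operatorname{diag}(\sigma)B$. Let $H[iS,jS]$ be the matrix whose rows are indexed by $i$ followed by $S$, and whose columns are indexed by $j$ followed by $S$. If $i\in S$, it has a repeated row. Define
\begin{align*}
P_{j,r}&\coloneqq\sum_{S\subseteq[j],\ |S|=r}\det H[S]\;t^{w(S)}&&(0\le r\le j\le M),\\
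Q_{j,i,r}&\coloneqq\sum_{S\subseteq[j-1],\ |S|=r}\det H[iS,jS]\;t^{w(S)+w_i}&&(1\le i\le j\le M,\ 0\le r<j),
\end{align*}
and let both be zero for other values of $r$. Then $P_{0,0}=1$ and $\Phi_\sigma=\sum_rP_{M,r}$. The following recursion is a form of the division-free determinant algorithms of \citet{Ber84} and \citet{MV97}.

\begin{lemma}\label{lem:rec}
For $1\le i\le j\le M$ and $r$ in the respective range,
\[
Q_{j,i,r}=t^{w_i}\Bigl(H_{ij}\,P_{j-1,r}-\sum_{i'<j}H_{ii'}\,Q_{j,i',r-1}\Bigr),
\qquad
P_{j,r}=P_{j-1,r}+Q_{j,j,r-1}.
\]
\end{lemma}

\begin{proof}
Expand along the first row, and in the cofactor of column $i'$ move row $i'$ to the top. With $S'=S\setminus\{i'\}$ this gives
\[
\det H[iS,jS]=H_{ij}\det H[S]-\sum_{i'\in S}H_{ii'}\det H[i'S',jS'].
\]
Multiply by $t^{w(S)+w_i}$ and sum over $S$. The first equation follows, because sets containing $i'$ contribute nothing to $Q_{j,i',r-1}$. The second equation distinguishes whether $j\in S$.
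\end{proof}

We regard the symbols $P_{j,r}$ and $Q_{j,i,r}$, taken for all $\sigma\in\Sigma$, as the \emph{states} of an acyclic graph. Each summand in Lemma~\ref{lem:rec} with a nonzero factor is a \emph{transition}, which multiplies by a monomial $\eta\,t^{p}$. There are $\mathcal O(4^gM^3)$ states, and each has $\mathcal O(M)$ outgoing transitions.

Assign an offset $\delta$ to each state. Let $\delta(P_{j,r})=0$, and let $\delta(Q_{j,i,r})$ be the weight of a shortest directed path in $N$ from $\tail(j)$ to $\tail(i)$. If there is no such path, the offset is infinite. The \emph{key} of a term $t^v$ of a state $X$ is $v+\delta(X)$.

\begin{lemma}\label{lem:keys}\leavevmode
\begin{itemize}
\item[(i)] Keys do not decrease along transitions. In particular, no transition leads from a state of infinite offset to a state of finite offset.
\item[(ii)] In a state of finite offset, the key of every term with a nonzero coefficient is a sum of two elements of $\W(N)$.
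\end{itemize}
\end{lemma}

\begin{proof}
(i) Weights and offsets are nonnegative, and the states $P_{j,r}$ and $Q_{j,j,r}$ have offset zero. So only a transition from $Q_{j,i',r-1}$ to $Q_{j,i,r}$ needs an argument. It requires $H_{ii'}\ne0$, so arc $i$ leads from $\tail(i)$ to $\tail(i')$. The triangle inequality gives $\delta(Q_{j,i',r-1})\le\delta(Q_{j,i,r})+w_i$.

(ii) For $P_{j,r}$ and $Q_{j,j,r}$ the key lies in $\W(N)$ by Lemma~\ref{lem:cauchy}, and $0\in\W(N)$. Now let $i<j$, and let $t^v$ occur in $Q_{j,i,r}$. Then $v=w(S)+w_i$ for a set $S$ with $\det H[iS,jS]\ne0$, and thus $i\notin S$. A nonzero term of this determinant matches the heads of $S\cup\{i\}$ bijectively to the tails of $S\cup\{j\}$. Hence $S\cup\{i\}$ carries one unit of flow from $\tail(i)$ to $\tail(j)$, or is balanced if these nodes coincide.

Add a shortest path from $\tail(j)$ to $\tail(i)$. The result is a circulation $\chi\in\{0,1,2\}^E$ whose weight is the key. By the integrality of network flows, there is an integer circulation $\chi^1$ with $\lfloor\chi/2\rfloor\le\chi^1\le\lceil\chi/2\rceil$. Both $\chi^1$ and $\chi-\chi^1$ have entries in $\{0,1\}$, so they are balanced sets.
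\end{proof}

Part (ii) depends on cancellation. A path through the states may use an arc of $N$ many times, and its weight need not be a sum of two elements of $\W(N)$. The lemma says that the contributions with any other key add up to zero.

Delete the states of infinite offset and fix a topological order of the others. A \emph{label} is a pair $(X,v)$ of a state and an exponent, stored with an integer coefficient. Algorithm~\ref{alg:rank} processes labels by increasing key and breaks ties by the topological order.

\begin{algorithm}[htb]
\KwData{a unit network $N$ and an integer $k\ge1$}
\KwResult{the $k$ smallest elements of $\W(N)$, or all of them if there are fewer}
compute $B$, $\Sigma$, the states and their offsets\;
for each $\sigma\in\Sigma$, put the label $(P_{0,0},0)$ with coefficient $1$ into the queue\;
\While{the queue is nonempty and fewer than $k$ values have been output}{
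  remove the first label $(X,v)$, and let $\gamma$ be its coefficient\;
  \If{$\gamma\ne0$}{
    \lIf{$X$ is a state $P_{M,r}$ and $v$ has not been output}{output $v$}
    \ForEach{transition from $X$ to a state $X'$ with factor $\eta\,t^{p}$}{
      add $\eta\gamma$ to the coefficient of $(X',v+p)$, creating this label if necessary\;
    }
  }
}
\caption{RankDistinctWeights}\label{alg:rank}
\end{algorithm}

\begin{theorem}\label{thm:rank}
Let an MCIF on a network of genus $g$ and an integer $k\ge1$ be given. The $k$ smallest distinct cost values, or all values if there are fewer, can be determined together with one flow each in time $4^g\poly(L,k)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:unit} it suffices to run Algorithm~\ref{alg:rank} on $N=N_{f,k}$, where $f$ is an optimal flow.

By Lemma~\ref{lem:keys}(i), every transition leads to a label that is strictly later in the processing order. Hence all contributions to a label have arrived when it is removed. By induction and Lemma~\ref{lem:rec}, the removed labels with nonzero coefficient are exactly the terms of the states, in the order of their keys. The exponents of the states $P_{M,r}$ lie in $\W(N)$ by Lemma~\ref{lem:cauchy}, and they cover $\W(N)$ by Theorem~\ref{thm:det}. So the algorithm outputs the elements of $\W(N)$ in increasing order.

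Let $\W'$ be the set of values that it outputs, and consider a removed label with nonzero coefficient. By Lemma~\ref{lem:keys}(ii), its key is $v_1+v_2$ with $v_1,v_2\in\W(N)$. If $|\W'|<k$, then $\W'=\W(N)$. Otherwise the key is at most $\max\W'$, and so are $v_1$ and $v_2$, since both are nonnegative. In either case $v_1,v_2\in\W'$. Thus at most $k^2$ labels with nonzero coefficient are removed per state. The algorithm performs $\mathcal O(4^gM^4k^2)$ queue operations, where $M\le2mk$, and all numbers have polynomial length.

To find a flow for $v\in\W'$, scan the arcs of $N$. Delete an arc whenever a balanced set of weight $v$ exists without it. Algorithm~\ref{alg:rank} decides this, because deleting arcs cannot increase the rank of $v$. The arcs that remain form a balanced set of weight $v$, which gives the flow.
\end{proof}

By calling this procedure for $k=2,4,8,\dots$ until it returns fewer than $k$ values, we can list all cost values in increasing order. The same applies to cost vectors. Let
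\[
\Theta=1+2\max_i\sum_{a\in A}|c^i_a|\,u_a.
\]
The single objective $\sum_i\Theta^{d-i}c^i$ orders the flows as the lexicographic order of their cost vectors does, with the same ties. This proves the following.

\begin{corollary}\label{cor:outcome}
On a network of genus $g$, the outcome set $\Y$ of an MMCIF can be listed in lexicographic order, with one flow per vector. The first $k$ vectors take time $4^g\poly(L,k)$, and the algorithm stops after time $4^g\poly(L,|\Y|)$.
\end{corollary}

\subsection{From the Reduced Networks to All Supported Vectors}

For a strictly positive rational $\lambda$, solve $P_\lambda$ and fix the flow on every arc of nonzero reduced cost. As in \citet{KSa,KSb}, we call the result the \emph{reduced network} $D'_\lambda$. By Property~\ref{prop:flows}, its flows are the optimal solutions of $P_\lambda$. Its whole outcome set is therefore contained in $\Y_{SN}$, and its genus is at most $g$.

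\begin{theorem}\label{thm:main}
Let $d$ be fixed. For an MMCIF on a network of genus $g$, all supported nondominated vectors can be determined, with one flow each, in time $4^g\poly(L,|\Y_{SN}|)$.
\end{theorem}

\begin{proof}
For fixed $d$, the vertices of the upper image can be enumerated in output-polynomial time whenever $P_\lambda$ is solvable in polynomial time \citep{BM15}. There are at most $K=|\Y_{SN}|$ vertices. The hyperplane of every facet is spanned by $d$ elements among the vertices and the unit directions. So all facets and their inner normals can be found in time $\poly(L,K)$. These normals are nonnegative.

Let $\Lambda$ consist of the sums of at most $d$ facet normals that are strictly positive. Then $|\Lambda|\le\poly(K)$. Suppose that $y\in\Y_{SN}$ is optimal for $\lambda>0$. By Carath\'eodory's theorem, $\lambda$ is a positive combination of the normals of at most $d$ facets containing $y$. The sum $\lambda'$ of these normals is strictly positive as well, and $y$ is optimal for $\lambda'\in\Lambda$.

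Thus $\Y_{SN}$ is the union of the outcome sets of the networks $D'_\lambda$ with $\lambda\in\Lambda$. Each of these sets has at most $K$ elements. List them by Corollary~\ref{cor:outcome} and remove duplicates.
\end{proof}

For two objectives the faces can be visited from left to right.

\begin{theorem}\label{thm:lex}
For a BMCIF on a network of genus $g$, the set $\Y_{SN}$ can be listed in lexicographic order, with one flow per vector. The first $k$ vectors take time $4^g\poly(L,k)$, and the algorithm stops after time $4^g\poly(L,|\Y_{SN}|)$.
\end{theorem}

\begin{proof}
Start with a lexicographically minimal flow and output its image, which is the first vertex of the upper image. Suppose that the last output is a vertex $y=c(f)$. Let $\theta$ be the largest number for which $f$ minimizes $c^1+\theta c^2$. By Property~\ref{prop:flows}(i), it is the value of a linear program in $\theta$ and the node potentials. If this program is unbounded, then $y$ is the last vertex and we stop.

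Otherwise $\theta>0$, and $\lambda=(1,\theta)$ is the normal of the edge from $y$ to the next vertex. Apply Corollary~\ref{cor:outcome} to $D'_\lambda$ and suppress the first vector, which is $y$. The last vector is the next vertex, and we continue with its flow. Every edge contributes at least one new vector, so the time bounds follow.
\end{proof}

The class of planar networks includes the subset sum networks in the hardness proofs of \citet{KSb}. It also includes their Example~4.9, on which branching in the decision space needs exponentially many leaves.

The two theorems also give a bound for arbitrary networks. Any choice of cyclic orders satisfies $2g\le m-n+1$. So the factor $4^g$ is at most $2^{m-n+1}$, where $m-n+1$ is the number of variables in the compact cycle formulation of \citet{KSb}.

\subsection{Polynomial Delay for Small Capacities}

The bound for Algorithm~\ref{alg:rank} is quadratic in $k$ even for a fixed unit network. If the order is given up, Theorem~\ref{thm:det} allows a nearly linear dependence. We use sparse interpolation \citep{BT88,KL89} together with a scaling argument in the manner of \citet{BFN22}. Let $U\ge1$ be an upper bound on all differences $u_a-l_a$.

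\begin{lemma}\label{lem:test}
Let an MCIF on a network of genus $g$ and an integer $k\ge1$ be given. In time $k\cdot4^g\poly(L,U,\log k)$ one can decide whether there are at most $k$ distinct cost values, and list them if so.
\end{lemma}

\begin{proof}
Let $f$ be optimal and $N=N_{f,U}$, with $M\le2mU$ arcs. No capacity is truncated, so the cost values are exactly $c(f)+\W(N)$. Let $\W_j$ be the set of weights of balanced sets under the rounded weights $\lfloor w_e/2^j\rfloor$. Then $\W_0=\W(N)$, and $\W_J=\{0\}$ for some $J\le\poly(L)$. Rounding changes $w(S)/2^j$ by at most $M$. Each rounded weight at level $j$ exceeds twice that at level $j+1$ by zero or one. Hence
\[
|\W_j|\le(M+1)\,|\W_0|
\qquad\text{and}\qquad
\W_j\subseteq T\coloneqq\{2v+s: v\in\W_{j+1},\ s=0,\dots,M\}.
\]
We compute $\W_{J-1},\dots,\W_0$ in turn. If one of them has more than $(M+1)k$ elements, we report that there are more than $k$ values. So we may assume $|T|\le(M+1)^2k$.

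By Theorem~\ref{thm:det}, it suffices to find the exponents of each $\Phi_\sigma$ for the rounded weights. They lie in $T$. Let $p$ be a prime with $2^p-1>\max T$. The polynomial $x^p-x-1$ is irreducible over $\F_p$. Let $\omega$ be a root of it in $\F_{p^p}$, so that $\omega^{p^i}=\omega+i$. The products $\prod_{i\in I}(\omega+i)$ over the proper subsets $I$ of $\F_p$ are distinct powers of $\omega$. Thus $\omega$ has order at least $2^p-1$, and the elements $\omega^v$ with $v\in T$ are distinct.

Evaluate the determinant $\Phi_\sigma(\omega^s)$ for $s=0,\dots,|T|-1$. The coefficients of $\Phi_\sigma$ modulo $p$ are then the solution of a nonsingular transposed Vandermonde system. It can be solved with $|T|\poly(\log|T|)$ field operations \citep{KL89}. A nonzero coefficient has $\mathcal O(M^2\log M)$ bits, and hence at most that many prime divisors. Repeating the computation for the first $\mathcal O(M^2\log M)$ admissible primes therefore detects every nonzero coefficient. These primes are bounded by $\poly(L,U)$.
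\end{proof}

\begin{theorem}\label{thm:delay}
For a BMCIF on a network of genus $g$ with $u_a-l_a\le U$ for all arcs, the set $\Y_{SN}$ can be listed with delay $4^g\poly(L,U)$.
\end{theorem}

\begin{proof}
First consider an MCIF with $K$ cost values, and note that $\log K\le\poly(L)$. Call a problem \emph{large} if it has more than $k$ values. A \emph{round} with parameter $k$ starts by applying Lemma~\ref{lem:test}. If the problem is not large, this gives all values. Otherwise we use binary partition, as in \citet{Ham95}. Split the range of an arc with $l_a<u_a$ into two halves and test both subproblems. An infeasible subproblem has no values. If one subproblem is large, continue with it. If neither is, their lists together contain more than $k$ values. The depth is at most $m\lceil\log_2(U+1)\rceil$.

A round thus finds either all values or more than $k$ of them. For $k\le2K$ it takes at most $k\tau$ steps, for a computable bound $\tau=4^g\poly(L,U)$ that includes the removal of duplicates. Run rounds for $k=1,2,4,\dots$ until the problem is not large. For every $h\le K$, at least $h$ values are known after $4h\tau$ steps, and the last round ends within $4K\tau$ steps. Store new values in a queue and release one every $4\tau$ steps, a standard device \citep[see][]{CS19}. This gives delay $\mathcal O(\tau)$.

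For the BMCIF, visit the edges of the upper image as in the proof of Theorem~\ref{thm:lex}. On an edge with normal $\lambda$, a vector is determined by its first coordinate. List the values of $c^1$ on $D'_\lambda$, and suppress the left endpoint. A flow for the next vertex is obtained by minimizing $c^2$ on $D'_\lambda$.
\end{proof}

This algorithm outputs vectors without flows, and its memory grows with the output.

\subsection{The $\varepsilon$-Constraint Scalarization for Small Costs}

The $\varepsilon$-constraint scalarization is
\begin{equation}\label{eq:eps}
\min\{c^1(f): f\in\X,\ c^i(f)\le\varepsilon_i\text{ for }i=2,\dots,d\}.
\end{equation}
It contains the exact flow problem, which is $\mathbf{NP}$-complete on planar networks \citep[Theorem~3.11]{KSb}. We show that on networks of bounded genus this hardness needs large costs, while large capacities are harmless. The proximity argument follows \citet{EW20}. For planar networks, a related result of \citet{Apr25} allows an arbitrary objective but requires the subdeterminants of the constraint matrix to be bounded by a constant.

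\begin{property}[Steinitz lemma, \citealt{GS80}]\label{prop:steinitz}
Vectors in $\R^d$ that have norm at most $\Gamma$ and sum to zero can be ordered so that every partial sum has norm at most $d\,\Gamma$. This holds for every norm.
\end{property}

\begin{theorem}\label{thm:eps}
Let $d$ be fixed, and let all entries of $C$ have absolute value at most $\Delta$. On a network of genus $g$, problem~\eqref{eq:eps} can be solved in time $4^g\poly(L,\Delta)$, where $L$ includes the encoding length of $\varepsilon$.
\end{theorem}

\begin{proof}
Let $\bar f$ be an optimal solution of the linear relaxation of \eqref{eq:eps}. If there is none, the problem is infeasible. Put $\Gamma=m^2\Delta+1$ and $R=(2d\,\Gamma+1)^d$. Suppose that \eqref{eq:eps} is feasible, and let $f^*$ be an optimal solution with $\|f^*-\bar f\|_1$ minimal. We claim that $\|f^*-\bar f\|_\infty\le R+m$.

Write $f^*-\bar f=\sum_j\mu_j\chi_j$ with at most $m$ cycles $\chi_j$, as in Property~\ref{prop:flows}(ii). Let $\gamma=C(f^*-\bar f)$. Form a list of integer vectors consisting of
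\begin{itemize}
\item $\lfloor\mu_j\rfloor$ copies of $C\chi_j$ for each $j$,
\item $\lfloor|\gamma_i|\rfloor$ copies of $-\sgn(\gamma_i)$ times the $i$-th unit vector for each $i$, and
\item one remainder vector that makes the total sum zero.
\end{itemize}
All these vectors have maximum norm at most $\Gamma$. If the claim fails, then $\sum_j\lfloor\mu_j\rfloor>R$. Order the list by Property~\ref{prop:steinitz}. The partial sums take at most $R$ values, so the list splits into two nonempty parts of sum zero.

Take the part without the remainder vector. It contains a cycle, because the unit vectors cannot cancel each other. Let $\chi\ne0$ be the sum of its cycles. Then each coordinate of $C\chi$ lies between $0$ and the corresponding $\gamma_i$. So $f^*-\chi$ is an integer flow lying coordinatewise between $\bar f$ and $f^*$, and its cost vector lies coordinatewise between $C\bar f$ and $Cf^*$. It is therefore an optimal solution of \eqref{eq:eps} that is closer to $\bar f$. This contradiction proves the claim.

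Now restrict every arc to the values within distance $R+m$ of $\bar f_a$, and drop the $\varepsilon$-constraints. The resulting flow problem has at most $(2(R+m)m\Delta+1)^d$ outcome vectors. List them by Corollary~\ref{cor:outcome}, and choose a best one that satisfies the constraints.
\end{proof}

\begin{corollary}\label{cor:all}
Let $d$ and $g$ be fixed, and let the costs be polynomially bounded. Then all nondominated vectors of an MMCIF can be enumerated in output-polynomial time. For $d=2$ they can be listed in lexicographic order with polynomial delay.
\end{corollary}

\begin{proof}
By \citet[Corollary~3.1]{BEMM17}, the first statement holds if $\sum_ic^i(f)$ can be minimized subject to $Cf\le\varepsilon$ in polynomial time. This is Theorem~\ref{thm:eps} with $d+1$ objectives. For $d=2$, start with the lexicographic minimum. To find the successor of $y$, minimize $c^1$ subject to $c^2\le y_2-1$. Then minimize $c^2$ with $c^1$ bounded by the value just found.
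\end{proof}

\section{Conclusion}\label{sec:concl}

On networks of bounded genus, the supported nondominated vectors of an MMCIF with a fixed number of objectives can be enumerated deterministically in output-polynomial time, whatever the size of the numbers. For two objectives this is possible in lexicographic order and in incremental polynomial time. If an embedding is given, all bounds remain polynomial for $g=\mathcal O(\log L)$. The exponents are large, and no claim is made about practical running times.

The genus enters only through the number of sign vectors in Lemma~\ref{lem:signs}. By the reduction in Section~\ref{sec:intro}, replacing $4^g$ by a polynomial in $g$ would give a deterministic polynomial algorithm for bipartite exact matching. A natural intermediate case is a planar network with one additional node joined to all others, which models variable supplies. Even for planar networks, we do not know whether the ordered enumeration of Theorem~\ref{thm:lex} can be done with polynomial delay for binary costs.

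\end{document}
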